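\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{Prediction Accuracy Measures for Right-Censored Data\\ When the Fitted Model Does Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic theory of Li and Wang for the $R^2$ and $L^2$ measures with right-censored data assumes that the fitted prediction function converges to a fixed limit. This paper removes that assumption. We compute the measures from leave-one-out predictions and prove that they are asymptotically normal, at the root-$n$ rate, around the accuracy of the model fitted to the whole sample. One observation may move a prediction by order $n^{-1/2}$, whereas existing general central limit theorems for cross-validation require a smaller order. At the critical order the variance gains a term, which we identify and estimate consistently. The theory covers ridge-penalized accelerated failure time models and bagged elastic-net Cox models, both arbitrarily misspecified, with a number of covariates proportional to $n$. It also covers the bagged version of every procedure that converges, however slowly.
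\end{abstract}

\section{Introduction}

This paper develops confidence intervals for the prediction accuracy of an event time model that is too large to be estimated consistently. The same right-censored sample is used, in full, both to fit the model and to assess it.

Let $Y$ be an event time and $m(X)$ a prediction of $Y$ from covariates $X$. \citet{LW} summarize its accuracy by
\begin{equation}\label{pop}
\rho^2_m=\frac{\cov\{Y,m(X)\}^2}{\var(Y)\var\{m(X)\}},\qquad
\lambda^2_m=\frac{\var(Y)(1-\rho_m^2)}{E\{Y-m(X)\}^2}.
\end{equation}
The first is the share of variance explained after a linear recalibration of $m$. The second is the share of the prediction error of $m$ that remains after recalibration. They estimate these by Kaplan--Meier weighted statistics $R^2$ and $L^2$. Their main result, Theorem 3.1, gives consistency and asymptotic normality under independent censoring, assuming that the fitted function converges uniformly to a fixed limit. That assumption is inappropriate when the number of covariates is comparable to the sample size, as in their own Example 3, which has 153 features and 276 patients.

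Later work on censored data does not cover this situation. \citet{ZSKL} extend the measures to competing risks, but take the prediction function from an independent training sample. \citet{WGSC} obtain efficient cross-fitted inference for many accuracy measures and allow covariate-dependent censoring. Their target is the accuracy of an oracle predictor, which the fit must approach at roughly the rate $o_P(n^{-1/4})$.

The closest results concern cross-validation with complete data. The central limit theorems of \citet{BBJM} and \citet{AZ} rest on stability conditions under which one training observation changes the loss at a new point by $o(n^{-1/2})$. With dimension proportional to $n$, the change is typically of exact order $n^{-1/2}$. In that regime \citet{RZM} bound the error of leave-one-out cross-validation, without a limit law. \citet{BHT} find that the usual intervals undercover and propose a nested estimate of the mean squared error. Normal limits are available for special structures, such as quadratic forms in least squares \citep{KSS} and nearest neighbor sums \citep{BB}. We know of no general limit theorem at the critical order, even without censoring.

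Our first goal is to prove such a theorem and to use it to remove the convergence assumption from the theorem of Li and Wang. Two changes to their formulation are needed. Fitted values are replaced by leave-one-out predictions, since the original $R^2$ can otherwise be inconsistent. The target becomes the accuracy of the fitted function itself, since a limiting function need not exist. The variance then has two parts: the familiar one, and a term $\kappa_n$ that arises because each subject helps to predict the others. We estimate both consistently.

Our second goal is to verify the conditions for event time models. We do so for two high-dimensional models, with no model assumed for $Y$ given $X$, no sparsity, and no independence among the covariates. We also show that bagging makes all but one of the conditions automatic for an arbitrary fitting procedure.

Section 2 states the conditions and the general limit theorem. Section 3 contains the main result for right-censored data. Section 4 treats specific procedures, Section 5 gives two explicit examples, and Section 6 discusses limitations. All proofs are in the Appendix.

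\section{Prediction Accuracy Measures for a Fitted Model}

Let $C$ be a censoring time, $T=\min(Y,C)$ and $\delta=I(Y\le C)$. We observe independent copies $Z_i$, $i\in[n]=\{1,\dots,n\}$, of $Z=(X,T,\delta)$, and $Z$ itself denotes a new subject. Write $P$ for the law of $Z$, $Pf=\int f\,dP$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$. The Euclidean norm is $|\cdot|$. The law $P$, the covariate space and the fitting procedure may all depend on $n$. Constants do not.

\subsection{Population Measures}

The event time is restricted to a fixed horizon, so that $0\le Y\le\tau$.

\begin{definition}
A \emph{rule} $g$ assigns to each $S\subset[n]$ a function $g_S(z)$, computed measurably from the unordered sample $(Z_i)_{i\in S}$ and bounded by a constant. A \emph{fitting procedure} is a rule $m$ that takes values in $[0,\tau]$ and depends on $z$ only through $x$. The fitted prediction function is $\hat m=m_{[n]}$.
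\end{definition}

Our targets are $\rho^2_{\hat m}$ and $\lambda^2_{\hat m}$, where the expectations in (\ref{pop}) refer to a new subject and $\hat m$ is held fixed. Put
\[
\Phi(y,a)=(y,\,y^2,\,a,\,a^2,\,ya)^\top,\qquad \mu(m)=\int\Phi\{y,m(x)\}\,dP_{X,Y}(x,y).
\]
Each target has the form $\vartheta\{\mu(\hat m)\}$ for a rational function $\vartheta$, which is smooth wherever the denominators in (\ref{pop}) are positive.

\subsection{Leave-One-Out Averages}

For a rule $g$ and distinct $j,k\in S$, let
\[
\nabla_jg_S=g_S-g_{S\setminus j},\qquad
\nabla_j\nabla_kg_S=g_S-g_{S\setminus j}-g_{S\setminus k}+g_{S\setminus\{j,k\}},
\]
\[
V_S=\sum_{j\in S}(\nabla_jg_S)^2,\qquad
\omega_S^2=\sup_{|c|\le1}\Big\|\sum_{j\in S}c_j\nabla_jg_S\Big\|^2
=\sup_{\|a\|\le1}\sum_{j\in S}\langle\nabla_jg_S,a\rangle^2 .
\]
The following conditions are imposed for $S=[n]$ and $S=[n-1]$.
\begin{enumerate}
\item[(C1)] $E\{V_S(Z)^2\}=O(1)$.
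\item[(C2)] $E\sum_{j\ne k}\{\nabla_j\nabla_kg_S(Z)\}^2=O(1)$.
\item[(C3)] $\omega_S\toP0$.
\end{enumerate}

\begin{remark}[Interpretation]\rm
Conditions (C1) and (C2) allow first differences of order $n^{-1/2}$ and second differences of order $n^{-1}$. The Gram matrix of the functions $\nabla_jg_S$ has trace $PV_S$ and largest eigenvalue $\omega_S^2$. Stability of order $o(n^{-1/2})$ asks that the trace vanish. Condition (C3) asks only that the largest eigenvalue vanish. The fit may thus remain random, provided that different subjects move it in different directions.
\end{remark}

Write $\bar g_S=g_S-Pg_S$, $g_i=g_{[n]\setminus i}(Z_i)$ and $\nabla_jg_i=\nabla_jg_{[n]\setminus i}(Z_i)$, and similarly for $\bar g$. Define
\begin{equation}\label{F}
F=\frac1{\sqrt n}\sum_{i=1}^n\bar g_i,\qquad
\sigma_n^2=E\bar g_1^2,\qquad
\kappa_n=(n-1)E(\nabla_2\bar g_1\,\nabla_1\bar g_2),\qquad v_n=\sigma_n^2+\kappa_n .
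\end{equation}

\begin{lem}[Variance decomposition]\label{lem1}
For every rule, $EF^2=v_n$ and $|\kappa_n|\le EV_{[n-1]}(Z)$.
\end{lem}

\begin{lem}\label{lem2}
Let $g$ satisfy (C1)--(C3).
\begin{enumerate}
\item[(a)] (Closure). The conditions also hold for $\bar g$, and for $a_0+a_1g+a_2g^2$ whenever $a_0,a_1,a_2$ are uniformly bounded nonrandom functions of $z$.
\item[(b)] (Law of large numbers). If $|S|\ge n-1$, then $\var(Pg_S)\le E\omega_S^2\to0$. Moreover, $n^{-1}\sum_ig_i-Eg_1\to0$ in mean square.
\end{enumerate}
\end{lem}

\begin{theo}\label{general}
Let $g$ satisfy (C1)--(C3).
\begin{enumerate}
\item[(a)] (Concentration of the variance). As $n\to\infty$,
\[
E\Big|\frac1n\sum_i\bar g_i^2-\sigma_n^2\Big|\to0,\qquad
E\Big|\frac1n\sum_{i\ne j}\nabla_j\bar g_i\,\nabla_i\bar g_j-\kappa_n\Big|\to0 .
\]
\item[(b)] (Asymptotic normality). Along every subsequence on which $v_n\to v$, we have $F\tod N(0,v)$.
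\end{enumerate}
\end{theo}

\begin{remark}[Origin of the method]\rm
The covariance calculation in Lemma \ref{lem1} is familiar from the stability literature \citep{BBJM}; its Gaussian counterpart is the second-order Stein formula of \citet{BZ}. Part (b) uses a discrete form of the integration by parts of \citet{NP}. Operator norm conditions for normality go back to \citet{dJ} and \citet{Ch}. The main new step is the second limit in (a), which shows that the first-order condition (C3) already makes the pairwise term asymptotically nonrandom.
\end{remark}

\section{Sample Measures for Right-Censored Data}

We keep the independent censoring of Li and Wang and make the regularity conditions explicit. For some constant $c_0>0$:
\begin{enumerate}
\item[(C0)] $C$ is independent of $(X,Y)$; $G(t)=\Pr(C>t)$ is continuous on $[0,\tau]$ with $G(0)=1$; and $\Pr(T=\tau)\ge c_0$. With probability tending to one, $\var(Y)$, $\var\{m(X)\}$ and $E\{Y-m(X)\}^2$ all exceed $c_0$ at $m=\hat m$.
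\end{enumerate}
Let $\hat G$ be the Kaplan--Meier estimate of $G$. The weights of Li and Wang are $w_i\propto\delta_i/\hat G(T_i-)$, normalized to sum to one. Put $m_i=m_{[n]\setminus i}(X_i)$ and $m_{ij}=m_{[n]\setminus\{i,j\}}(X_i)$.

\begin{definition}
Let $\hat\mu=\sum_iw_i\Phi(T_i,m_i)$. The leave-one-out measures $R^2$ and $L^2$ are the values $\vartheta(\hat\mu)$ for the two choices of $\vartheta$. They are the statistics of Li and Wang with $m_i$ in place of $\hat m(X_i)$.
\end{definition}

To describe the variance, let $\Lambda=-\log G$, $y(t)=\Pr(T\ge t)$, and
\[
M_j(t)=(1-\delta_j)I(T_j\le t)-\Lambda(t\wedge T_j),\qquad
\xi(Z_j,t)=\int_{[0,t)}\frac{dM_j(u)}{y(u)} .
\]
Let $\mu_n=E\mu(\hat m)$ and $\psi=\dot\vartheta(\mu_n)^\top(\Phi-\mu_n)$, where $\dot\vartheta$ is the gradient. For $z=(x,t,\delta)$ set
\begin{equation}\label{g}
h_S(z)=\frac{\delta\,\psi\{t,m_S(x)\}}{G(t)},\qquad \eta(z)=E\{h_1\,\xi(z,T_1)\},\qquad g_S=h_S+\eta .
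\end{equation}
In Sections 3--5, $\sigma_n^2$, $\kappa_n$ and $v_n$ are given by (\ref{F}) for this rule.

For their estimates, let $\hat\psi=\dot\vartheta(\hat\mu)^\top(\Phi-\hat\mu)$. Obtain $\hat\xi$ from $\xi$ by substituting the empirical version $\hat y$ of $y$ and the Nelson--Aalen estimate $\hat\Lambda$ of $\Lambda$. Put
\[
\hat h_i=nw_i\hat\psi(T_i,m_i),\qquad
\hat\eta_j=\frac1n\sum_i\hat h_i\,\hat\xi(Z_j,T_i),\qquad
\hat d_{ij}=\hat h_i-nw_i\hat\psi(T_i,m_{ij}),
\]
\[
\hat\sigma^2=\frac1n\sum_i(\hat h_i+\hat\eta_i)^2,\qquad
\hat\kappa=\frac1n\sum_{i\ne j}\hat d_{ij}\hat d_{ji}.
\]

\begin{theo}\label{main}
Assume (C0). The following statements hold for $(R^2,\rho^2_{\hat m})$ and, with the corresponding $\vartheta$, for $(L^2,\lambda^2_{\hat m})$.
\begin{enumerate}
\item[(a)] (Root-$n$ consistency). If $m$ satisfies (C1), then $R^2-\rho^2_{\hat m}=O_P(n^{-1/2})$.
\item[(b)] (Asymptotic normality). If $m$ satisfies (C1)--(C3), then $v_n=O(1)$, and along every subsequence on which $v_n\to v$,
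\[
\sqrt n\,(R^2-\rho^2_{\hat m})\tod N(0,v).
\]
\item[(c)] (Variance estimation). Under the same conditions, $\hat\sigma^2-\sigma_n^2\toP0$ and $\hat\kappa-\kappa_n\toP0$. Hence, if $\liminf v_n>0$,
\[
\frac{\sqrt n\,(R^2-\rho^2_{\hat m})}{(\hat\sigma^2+\hat\kappa)^{1/2}}\tod N(0,1).
\]
\end{enumerate}
\end{theo}

\begin{remark}[The classical case]\rm
Suppose that deleting one observation moves the fit by $O(1/n)$ uniformly. Then (C1)--(C3) hold, $\kappa_n\to0$, and our statistics differ from those of Li and Wang by $O_P(1/n)$. The theorem therefore applies to their statistics as well. Centering at the accuracy of a limit $m^*$ requires a rate in addition to convergence. For example, if $\hat m=m^*+n^{-1/4}$, $EY\ne Em^*(X)$ and $\lambda^2_{m^*}>0$, then $\lambda^2_{\hat m}-\lambda^2_{m^*}$ has exact order $n^{-1/4}$.
\end{remark}

\begin{remark}[Comparing models]\rm
Conditions (C1)--(C3) are preserved under differences of rules. The same proof thus gives intervals for the difference in accuracy between two procedures fitted to the same data, nested or not. One replaces $\hat h_i$, $\hat\eta_i$ and $\hat d_{ij}$ by their differences.
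\end{remark}

\section{Bagged and High-Dimensional Models}

Let $b$ be any fitting procedure; it may include variable selection and tuning. Fix $\pi\in(0,1)$. Let $B\subset[n]$ contain each index with probability $\pi$, independently of the other indices and of the data. The bagged procedure is $m_S=E_Bb_{S\cap B}$, where $E_B$ averages over $B$ only. Here $m_i$ and $m_{ij}$ are out-of-bag averages and need no further fits.

\begin{theo}\label{bag}
Let $m$ be the bagged version of $b$. In (b) and (c), $S$ ranges over $[n]$ and $[n-1]$.
\begin{enumerate}
\item[(a)] (Arbitrary procedures). Conditions (C1) and (C2) hold.
\item[(b)] (Convergent procedures). If $\|b_{S\cap B}-m^*\|\toP0$ for a nonrandom $m^*$, then (C3) holds. Under (C0), also $\kappa_n\to0$.
\item[(c)] (Nonconvergent procedures). Condition (C3) holds if there is a data-dependent family $\mathcal G$ of subsets of $S$ such that $\Pr(S\cap B\in\mathcal G)\to1$ and, for every fixed $r$,
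\[
D_r=\max\{\|b_A-b_{A'}\|:\ A,A'\in\mathcal G,\ |A\triangle A'|\le r\sqrt n\}\toP0 .
\]
\end{enumerate}
\end{theo}

The first-order stability of bagging in (a) is due to \citet{SBW}. The hypothesis of (b) follows from the convergence assumption of Li and Wang and involves no rate.

Now let $X\in\mathbb R^p$, and suppose that for a constant $K_0$,
\begin{equation}\label{subg}
p\le K_0n,\qquad E\exp\{(v^\top X)^2/K_0\}\le2\quad\text{whenever }|v|=1 .
\end{equation}
Fix $\gamma>0$. The \emph{ridge procedure} is $m_S(x)=\varphi(x^\top\beta_S)$, where $\beta_S$ minimizes
\[
\sum_{i\in S}\ell(X_i^\top\beta;T_i,\delta_i)+n\gamma|\beta|^2/2 .
\]
The loss $\ell$ is convex in its first argument, with three uniformly bounded continuous derivatives. The link $\varphi:\mathbb R\to[0,\tau]$ has two bounded continuous derivatives. An example is the log-logistic accelerated failure time likelihood with a fixed scale, with $\varphi$ the restricted mean.

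For the \emph{penalized Cox procedure}, let $\mathcal E_S=\{i\in S:\delta_i=1,\ T_i<\tau\}$ and
\[
a_i(S,\beta)=\Big(\sum_{k\in S:\,T_k\ge T_i}e^{X_k^\top\beta}\Big)^{-1},\qquad
\ell_S(\beta)=-\sum_{i\in\mathcal E_S}\log\{a_i(S,\beta)e^{X_i^\top\beta}\}.
\]
Let $\beta_S$ minimize $\mathcal L_S=\ell_S+nJ$. The penalty $J$ is finite, nonrandom and minimal at $0$, and $J(\beta)-\gamma|\beta|^2/2$ is convex. The elastic net, with any weight on its $\ell_1$ part, qualifies. The prediction is the restricted mean under the Breslow estimate:
\[
b_S(x)=\int_0^\tau\exp\{-\Lambda_S(t)e^{x^\top\beta_S}\}\,dt,\qquad
\Lambda_S(t)=\sum_{i\in\mathcal E_S:\,T_i\le t}a_i(S,\beta_S).
\]

\begin{theo}\label{hd}
Assume (\ref{subg}) and $\Pr(T=\tau)\ge c_0$. Then (C1)--(C3) hold for
\begin{enumerate}
\item[(a)] the ridge procedure, without bagging;
\item[(b)] the bagged version of the penalized Cox procedure.
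\end{enumerate}
\end{theo}

\section{Examples}

In both examples there is no censoring, $\tau=5$, $X=(U,W)$ and $Y=3+U+\varepsilon$. The variables $U$, $\varepsilon$ and $W$ are independent, and $U$ and $\varepsilon$ are uniform on $\{-1,1\}$.

\begin{ex}[The additional variance matters]\rm
Let $W$ be uniform on a circle. Put $m_S(u,w)=3+u+\varepsilon_j$, where $W_j$ is the point of $(W_i)_{i\in S}$ nearest to $w$. Nonzero first and second differences at $w$ involve only its two nearest points, so (C1) and (C2) hold. The first differences are supported on disjoint arcs whose largest length tends to zero in probability, so (C3) holds.

Here $\rho^2_{\hat m}\toP1/4$, while the original $R^2$ equals $1$ because $\hat m(X_i)=Y_i$. If $i'$ is the nearest neighbor of $i$, then (\ref{g}) gives
\[
\bar g_i=\tfrac14U_i(\varepsilon_i+\varepsilon_{i'})+\tfrac12\varepsilon_i\varepsilon_{i'} .
\]
Thus $\sigma_n^2=3/8$. Given the $W_i$, two such terms are uncorrelated unless the subjects are mutual nearest neighbors, in which case their covariance is $1/4$. A spacing is shorter than both adjacent spacings with probability $1/3$, so a subject belongs to a mutual pair with probability $2/3$. Hence $\kappa_n=1/6$ and $v_n=13/24$. A nominal 95\% interval that omits $\hat\kappa$ has limiting coverage of about 89.7\%.
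\end{ex}

\begin{ex}[Condition (C3) cannot be omitted]\rm
Let $W$ be uniform on $\{-1,1\}$, and put $m_S(u,w)=3+u+w\tanh(N_S)$ with $N_S=n^{-1/2}\sum_{j\in S}W_j\varepsilon_j$. Conditions (C0)--(C2) hold. Write $N=N_{[n]}$ and $a=\tanh N$. Then $\rho^2_{\hat m}=1/\{2(1+a^2)\}$ and
\[
m_i=3+U_i+aW_i-n^{-1/2}(1-a^2)\varepsilon_i+O(n^{-1}).
\]
Expanding the sample moments gives
\[
\sqrt n\,(R^2-\rho^2_{\hat m})=\frac{aN-1+a^2}{1+a^2}+\frac{N'}{2(1+a^2)}+\frac{a^3N''}{(1+a^2)^2}+o_P(1),
\]
where $N'=n^{-1/2}\sum U_i\varepsilon_i$ and $N''=n^{-1/2}\sum U_iW_i$. The vector $(N,N',N'')$ is asymptotically standard normal. By Gaussian integration by parts, the limit law has mean $-E\{2a^2(1-a^2)/(1+a^2)^2\}<0$. It is therefore not a centered normal law.
\end{ex}

\section{Discussion}

Root-$n$ normal inference on the accuracy of a fitted event time model does not require the model to converge. It is enough that subjects have influence of at most the critical order, as in (C1) and (C2), and that their influences do not align. The price is one additional variance term, which leave-two-out predictions estimate.

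Several limitations remain. Censoring is independent of the covariates, as in the theorem of Li and Wang, and the horizon is finite. Studentization needs $\liminf v_n>0$, which fails when $\rho^2_{\hat m}$ tends to $0$ or $\lambda^2_{\hat m}$ tends to $1$. Bagging here means the exact average over subsamples; Monte Carlo error is not analyzed. Finally, for bagged LASSO or SCAD fits with $p$ proportional to $n$, our results give the root-$n$ rate, but we have not verified (C3) unless the fit converges.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

The letter $K$ denotes a constant that may change from line to line. We use the Efron--Stein inequality in the following form \citep[Theorem 3.1]{BLM}: if $\Psi$ is a function of independent variables and $\Psi_l$ does not involve the $l$th one, then $\var(\Psi)\le\sum_lE(\Psi-\Psi_l)^2$.

\bigskip\noindent
PROOF OF LEMMA \ref{lem1}. Let $\bar g_i^{(j)}=\bar g_i-\nabla_j\bar g_i$, which does not involve $Z_j$. Both $\bar g_i$ and $\bar g_i^{(j)}$ have mean zero given all observations other than $Z_i$. Hence $\bar g_i^{(j)}\bar g_j$, $\bar g_i\bar g_j^{(i)}$ and $\bar g_i^{(j)}\bar g_j^{(i)}$ have mean zero, and
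\begin{equation}\label{covid}
E(\bar g_i\bar g_j)=E(\nabla_j\bar g_i\,\nabla_i\bar g_j),\qquad i\ne j .
\end{equation}
Summing gives $EF^2=v_n$. Also $|\kappa_n|\le(n-1)E(\nabla_2\bar g_1)^2\le EV_{[n-1]}(Z)$. $\Box$

\bigskip\noindent
PROOF OF LEMMA \ref{lem2}. (a) Centering contracts $L_2(P)$ norms, and $\sum_j(\nabla_j\bar g_S)^2\le2V_S+2PV_S$. This settles $\bar g$. The conditions are preserved by sums and by bounded nonrandom multipliers, so it remains to treat $g^2$. With $d_j=\nabla_jg_S$,
\[
\nabla_j(g_S^2)=2g_Sd_j-d_j^2,\qquad |\nabla_j\nabla_k(g_S^2)|\le K|\nabla_j\nabla_kg_S|+2|d_jd_k| .
\]
These give (C1) and (C2). For $|c|\le1$, the function $f=\sum_jc_j^2d_j^2$ is bounded and $Pf\le\omega_S^2$. Therefore
\[
\Big\|\sum_jc_jd_j^2\Big\|^2\le P(fV_S)\le K\omega_S\|V_S\|\toP0,
\]
which gives (C3).

(b) The variables $\omega_S^2\le PV_S$ have bounded second moments, so (C3) implies $E\omega_S^2\to0$. By Efron--Stein, $\var(Pg_S)\le E\sum_j\langle\nabla_jg_S,1\rangle^2\le E\omega_S^2$. Finally, $n^{-1}\sum_ig_i=n^{-1/2}F+n^{-1}\sum_iPg_{[n]\setminus i}$, and Lemma \ref{lem1} applies. $\Box$

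\bigskip\noindent
PROOF OF THEOREM \ref{general}. By Lemma \ref{lem2}(a) we may assume $g=\bar g$.

(a) The first limit is Lemma \ref{lem2}(b) for $g^2$. For the second, let $\tilde\kappa_k$ be the average of $(n-1)\nabla_jg_i\nabla_ig_j$ over ordered pairs of distinct $i,j\in[k]$. We must show that $E|\tilde\kappa_n-\kappa_n|\to0$. By exchangeability and convexity,
\begin{equation}\label{sub}
E|\tilde\kappa_n-\kappa_n|\le E|\tilde\kappa_k-\kappa_n|\le2E|\tilde\kappa_k-a|\quad\text{for every constant }a .
\end{equation}
Fix $\epsilon\in(0,1)$ and put $k=\lceil\epsilon n\rceil$, $D=(Z_{k+1},\dots,Z_n)$ and $S=[n]\setminus1$. Constants that depend on $\epsilon$ are written $K_\epsilon$. Define
\[
u(z,z')=E\{g_S(z)\mid D,Z_2=z'\}-E\{g_S(z)\mid D\}.
\]
If $\Psi$ is symmetric in $Z_2,\dots,Z_k$, its centered projections on these variables are orthogonal given $D$. Hence
\begin{equation}\label{bessel}
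(k-1)\var\{E(\Psi\mid D,Z_2)\mid D\}\le E(\Psi^2\mid D).
\end{equation}
In particular,
\begin{equation}\label{ubound}
|u|\le K,\qquad \sup_z\int u(z,z')^2\,dP(z')\le K/k .
\end{equation}

\emph{Step 1: reduction to a U-statistic.} By Efron--Stein in $Z_3,\dots,Z_k$ and (C2), the mean square of $\nabla_2g_1-E(\nabla_2g_1\mid D,Z_1,Z_2)$ is at most $Kk/n^2$. Since $g_{S\setminus2}$ does not involve $Z_2$, symmetry gives
\[
E(\nabla_2g_1\mid D,Z_1,Z_2)-u(Z_1,Z_2)=E(\nabla_2g_1\mid D,Z_1)
=E\Big(\frac1{k-1}\sum_{j=2}^k\nabla_jg_1\,\Big|\,D,Z_1\Big).
\]
The right side has mean square at most $E\omega_S^2/(k-1)$. Thus $nE\{\nabla_2g_1-u(Z_1,Z_2)\}^2\le K\epsilon+o(1)$, while $nE(\nabla_2g_1)^2\le K$. Let $\mathcal U$ be the U-statistic in $Z_1,\dots,Z_k$ with kernel $q(z,z')=(n-1)u(z,z')u(z',z)$. The Cauchy--Schwarz inequality yields $E|\tilde\kappa_k-\mathcal U|\le K\sqrt\epsilon+o(1)$.

\emph{Step 2: the conditional variance.} By (\ref{ubound}) and Cauchy--Schwarz, $\int(\int q\,dP)^2dP\le Kn^2/k^2$ and $\iint q^2\,dP\,dP\le Kn^2/k$. The variance formula for U-statistics then gives $\var(\mathcal U\mid D)\le Kn^2/k^3\le K_\epsilon/n$.

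\emph{Step 3: the conditional mean.} For kernels, use the inner product of $L_2(P\times P)$, and write $u^*(z,z')=u(z',z)$. Then $Q=E(\mathcal U\mid D)=(n-1)\langle u,u^*\rangle$. For $l>k$, define $u_l$ like $u$ with $\nabla_lg_S$ in place of $g_S$. The kernel $u-u_l$ does not involve $Z_l$, so Efron--Stein gives
\[
\var(Q)\le Kn^2E\Big\{\sum_{l>k}\langle u_l,u^*\rangle^2+\sum_{l>k}\|u_l\|^4\Big\}.
\]
Let $\Omega=E(\omega_S^2\mid D)$. Apply (\ref{bessel}) to $\sum_lc_l\nabla_lg_S(z)$ and to each $\nabla_lg_S(z)$, and integrate over $z$. For $|c|\le1$ this gives
\[
\Big\|\sum_{l>k}c_lu_l\Big\|^2\le\frac{\Omega}{k-1},\qquad
\|u_l\|^2\le\frac{\Omega\wedge K}{k-1},\qquad
\sum_{l>k}\|u_l\|^2\le\frac{E(PV_S\mid D)}{k-1}.
\]
The first bound and (\ref{ubound}) imply $\sum_l\langle u_l,u^*\rangle^2\le K\Omega/k^2$. Consequently
\[
\var(Q)\le K_\epsilon E\{\Omega+(\Omega\wedge1)E(PV_S\mid D)\}\to0,
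\]
because $E\Omega\to0$ and $PV_S$ has bounded second moment.

Taking $a=EQ$ in (\ref{sub}) gives $\limsup E|\tilde\kappa_n-\kappa_n|\le K\sqrt\epsilon$. Now let $\epsilon\to0$.

(b) Let $F^{(i)}=n^{-1/2}\sum_{j\ne i}g_j^{(i)}$, which does not involve $Z_i$, and put
\[
\Delta_i=F-F^{(i)}=n^{-1/2}\Big(g_i+\sum_{j\ne i}\nabla_ig_j\Big).
\]
Apply (\ref{covid}), conditionally on $Z_i$, to the rule $A\mapsto g_{A\cup i}-g_A$ on the other observations. By (C1) and (C2),
\[
E\Big(\sum_{j\ne i}\nabla_ig_j\Big)^2\le nE(\nabla_2g_1)^2+n^2E(\nabla_3\nabla_2g_1)^2\le K .
\]
Hence $E\Delta_i^2\le K/n$. Since $E(g_ie^{\ii tF^{(i)}})=0$ and $g_i$ is bounded, Taylor's formula gives
\begin{equation}\label{stein}
E(Fe^{\ii tF})=\frac1{\sqrt n}\sum_iE\{g_ie^{\ii tF}(1-e^{-\ii t\Delta_i})\}
=\ii t\,E(\Gamma e^{\ii tF})+O(t^2n^{-1/2}),
\end{equation}
where
\[
\Gamma=\frac1{\sqrt n}\sum_ig_i\Delta_i=\frac1n\sum_ig_i^2+\tilde\kappa_n+\frac1n\sum_j\zeta_j,
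\qquad \zeta_j=\sum_{i\ne j}g_i^{(j)}\nabla_ig_j .
\]
Given all observations except $Z_j$, the variable $\zeta_j$ is a linear combination, with bounded coefficients, of the centered functions $\nabla_ig_{[n]\setminus j}$ evaluated at $Z_j$. So it has conditional mean zero, and $E\zeta_j^2\le KnE\omega_{[n-1]}^2$. Therefore
\[
|E(\zeta_je^{\ii tF})|=|E\{\zeta_j(e^{\ii tF}-e^{\ii tF^{(j)}})\}|
\le|t|(E\zeta_j^2\,E\Delta_j^2)^{1/2}\le K|t|(E\omega_{[n-1]}^2)^{1/2}\to0 .
\]
By (\ref{stein}) and part (a), $\phi_n(t)=Ee^{\ii tF}$ satisfies $\phi_n'(t)=-tv_n\phi_n(t)+o(1)$, uniformly on compact sets. Since $v_n$ is bounded, integration gives $\phi_n(t)e^{v_nt^2/2}\to1$. $\Box$

\bigskip\noindent
PROOF OF THEOREM \ref{main}. With probability tending to one, some $T_i$ equals $\tau$ and is thus uncensored. The Kaplan--Meier masses $\delta_i/\{n\hat G(T_i-)\}$ then sum to one and equal $w_i$. On the same event, the identity of \citet{Gill} reads
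\[
1-\frac{\hat G(t)}{G(t)}=\frac1n\sum_j\int_{[0,t]}\frac{\hat G(u-)}{G(u)\hat y(u)}\,dM_j(u),\qquad t\le\tau .
\]
The $M_j$ are orthogonal martingales with predictable variations $\Lambda(t\wedge T_j)$. Also $G,y\ge c_0$ and $\sup|\hat y-y|=O_P(n^{-1/2})$. Lenglart's inequality gives $\sup|\hat G-G|=O_P(n^{-1/2})$, and likewise $\sup|\hat\Lambda-\Lambda|=O_P(n^{-1/2})$. A second application shows that replacing the integrand by $1/y$ costs $O_P(n^{-1})$. With $\Xi(t)=n^{-1/2}\sum_j\xi(Z_j,t)$, we obtain
\begin{equation}\label{km}
\sup_{t\le\tau}\Big|\frac{G(t)}{\hat G(t-)}-1-\frac{\Xi(t)}{\sqrt n}\Big|=O_P(n^{-1}),\qquad \sup_{t\le\tau}|\Xi(t)|=O_P(1).
\end{equation}
These bounds depend on $P$ only through $c_0$. We also note that, for every rule $g$,
\begin{equation}\label{center}
\Big|\frac1{\sqrt n}\sum_i(g_i-Pg_{[n]})-F\Big|=\frac1{\sqrt n}\Big|\sum_iP\nabla_ig_{[n]}\Big|\le\omega_{[n]}\le(PV_{[n]})^{1/2}.
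\end{equation}

(a) Each coordinate of $\delta\,\Phi\{t,m_S(x)\}/G(t)$ is a rule satisfying (C1), and the $P$-integral of this vector is $\mu(m_S)$. Lemma \ref{lem1}, (\ref{km}) and (\ref{center}) give $\hat\mu-\mu(\hat m)=O_P(n^{-1/2})$. By (C0), with probability tending to one, $\vartheta$ has uniformly bounded first and second derivatives in a ball of fixed radius around $\mu(\hat m)$. This proves (a).

(b) Lemma \ref{lem2}, applied to the same rules, gives $\mu(\hat m)-\mu_n\to0$ in mean square. By part (a), the mean value theorem and (\ref{km}),
\begin{equation}\label{lin}
\sqrt n\,[\vartheta(\hat\mu)-\vartheta\{\mu(\hat m)\}]=\frac1{\sqrt n}\sum_i(h_i-Ph_{[n]})+\int\Xi\,d\hat\nu+o_P(1),
\end{equation}
where the signed measure $\hat\nu$ puts mass $h_i/n$ at $T_i$. Let $\nu=E\hat\nu$. Both measures have bounded total variation. Lemma \ref{lem2}, applied to $h_S(z)I(t\in\mathcal I)$, shows that
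\begin{equation}\label{nu}
\hat\nu(\mathcal I)-\nu(\mathcal I)\toP0\quad\text{for every nonrandom sequence of intervals }\mathcal I .
\end{equation}
Divide $[0,\tau]$ into $r$ intervals, on each of which $\Lambda$ increases by at most $K/r$. The increment of $\Xi$ over one interval is a normalized sum of bounded independent centered variables with variance at most $K/r$. By Doob's inequality, the oscillation of $\Xi$ on that interval has fourth moment at most $K(r^{-2}+n^{-1})$. The largest of the $r$ oscillations thus has fourth moment at most $K(r^{-1}+r/n)$. Approximate $\Xi$ by a step function, use (\ref{nu}), and let $n\to\infty$ and then $r\to\infty$. This gives $\int\Xi\,d(\hat\nu-\nu)\toP0$.

Now $\int\Xi\,d\nu=n^{-1/2}\sum_j\eta(Z_j)$, where $\eta$ is bounded, nonrandom and centered. By (\ref{center}), the expression (\ref{lin}) equals $F+o_P(1)$ for the rule $g$ in (\ref{g}). This rule satisfies (C1)--(C3) by Lemma \ref{lem2}, so Lemma \ref{lem1} and Theorem \ref{general}(b) apply.

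(c) By (\ref{km}) and $\hat\mu-\mu_n\toP0$, uniformly in $i$ and $j$,
\[
\hat h_i=h_i+o_P(1),\qquad |\hat d_{ij}-\nabla_jg_i|\le o_P(1)\,|m_i-m_{ij}| .
\]
Condition (C1) gives $n^{-1}\sum_{i\ne j}(m_i-m_{ij})^2=O_P(1)$. The mean of $n^{-1}\sum_{i\ne j}(\nabla_jg_i-\nabla_j\bar g_i)^2$ is at most $E\omega_{[n-1]}^2\to0$. Cauchy--Schwarz and Theorem \ref{general}(a) now yield $\hat\kappa-\kappa_n\toP0$.

Uniform consistency of $\hat y$ and $\hat\Lambda$, with integration by parts against the monotone function $1/y$, gives $\sup|\hat\xi-\xi|\toP0$. Since the $h_i$ are bounded, bracketing at quantiles of $T$ makes (\ref{nu}) uniform over intervals. The functions $\xi(z,\cdot)$ have uniformly bounded variation, so $\max_j|\hat\eta_j-\eta(Z_j)|\toP0$. Finally,
\[
g_i-\bar g_i=\dot\vartheta(\mu_n)^\top\{\mu(\hat m)-\mu_n\}-P\nabla_ig_{[n]}
\]
tends to zero in probability, uniformly in $i$. Hence $\hat\sigma^2=n^{-1}\sum_i\bar g_i^2+o_P(1)$, and Theorem \ref{general}(a) applies. The studentized limit follows from (b) by passing to subsequences. $\Box$

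\bigskip\noindent
PROOF OF THEOREM \ref{bag}. Write $B$ for $S\cap B$. Let $\chi_j=\{I(j\in B)-\pi\}/\{\pi(1-\pi)\}^{1/2}$ and $\alpha=\pi/(1-\pi)$. Deleting $j$ amounts to conditioning on $j\notin B$, that is, to inserting the density $1-\alpha^{1/2}\chi_j$. Hence
\[
\nabla_jm_S=\alpha^{1/2}E_B(b_B\chi_j),\qquad \nabla_j\nabla_km_S=\alpha E_B(b_B\chi_j\chi_k).
\]
The variables $\chi_j$ and $\chi_j\chi_k$, $j<k$, are centered and orthonormal. By Bessel's inequality,
\begin{equation}\label{bagbound}
V_S\le\alpha\var_B(b_B),\quad \sum_{j\ne k}(\nabla_j\nabla_km_S)^2\le2\alpha^2\var_B(b_B),\quad
\omega_S^2\le\alpha\sup_{\|a\|\le1}\var_B\langle b_B,a\rangle .
\end{equation}
This proves (a). In (b), bounded convergence gives $E\omega_S^2\le EV_S(Z)\le\alpha E\|b_B-m^*\|^2\to0$. The rule (\ref{g}) has $|\nabla_jg_S|\le K|\nabla_jm_S|$, so $\kappa_n\to0$ by Lemma \ref{lem1}.

(c) Fix data for which $\Pr_B(B\in\mathcal G)\ge3/4$, and fix $a$ with $\|a\|\le1$. Let $f(B)=\langle b_B,a\rangle$ have median $f_0$. Each of the families $\mathcal G\cap\{f\le f_0\}$ and $\mathcal G\cap\{f\ge f_0\}$ has probability at least $1/4$. The Hamming distance from $B$ to either family has variance at most $n/4$, by Efron--Stein, and it vanishes with probability at least $1/4$. Its mean is therefore at most $\sqrt n$. If $B\in\mathcal G$ lies within distance $r\sqrt n$ of both families, then $|f(B)-f_0|\le D_r$. Markov's inequality gives
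\[
\var_B(f)\le D_r^2+4\tau^2\{2/r+\Pr\nolimits_B(B\notin\mathcal G)\},
\]
uniformly in $a$. Use (\ref{bagbound}), and let $n\to\infty$ and then $r\to\infty$. $\Box$

\bigskip\noindent
PROOF OF THEOREM \ref{hd}. Let $\mathbf X$ be the $n\times p$ design matrix. By (\ref{subg}) and a $1/2$-net of the unit sphere,
\begin{equation}\label{op}
\Pr(\|\mathbf X\|_{\rm op}>t\sqrt n)\le5^p2^n\exp\{-t^2n/(4K_0)\}.
\end{equation}

(a) We use leave-one-out perturbation in the manner of \citet{EK}. Rescale by $x_i=X_i/\sqrt{n\gamma}$, and let $\Theta=\|\mathbf X\|_{\rm op}/\sqrt{n\gamma}$. For nonrandom $s\in[0,1]^n$, let $\theta$ minimize $\sum_ks_k\ell_k(x_k^\top\theta)+|\theta|^2/2$, where $\ell_k=\ell(\cdot\,;T_k,\delta_k)$.

Write $\Psi=O_*(\alpha_n)$ if every moment of $|\Psi|/\alpha_n$ is bounded, uniformly in $n$, $s$ and the indices involved. Such bounds may be added and multiplied. By (\ref{op}), $|x_i|\le\Theta=O_*(1)$. By (\ref{subg}), $x_i^\top v=O_*(n^{-1/2})$ if $v=O_*(1)$ is independent of $x_i$.

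Let $\partial_i=\partial/\partial s_i$. Differentiating $\theta+\sum_ks_k\ell_k'x_k=0$ gives
\[
\partial_i\theta=-\ell_i'H^{-1}x_i,\qquad H=I+\sum_ks_k\ell_k''x_kx_k^\top,
\]
so $|\partial_i\theta|\le K\Theta$. Fix $i$, and let $\theta_0$ and $H_0$ be the values at $s_i=0$; they do not involve $Z_i$. Put $q=H_0^{-1}x_i$. For $k\ne i$, put $a_k=x_k^\top q$ and $e_k=x_k^\top(\theta-\theta_0)$. Then
\[
a_k=O_*(n^{-1/2}),\qquad \max_ka_k^4\le\sum_ka_k^4=O_*(n^{-1}),\qquad |e|=O_*(1).
\]
Hence $\varrho=(\sum_ka_k^2e_k^2)^{1/2}=O_*(n^{-1/4})$.

Consider any matrix $\tilde H=I+\sum_{k\ne i}s_kr_kx_kx_k^\top$ with $r_k\ge0$ and $|r_k-\ell_k''(x_k^\top\theta_0)|\le K|e_k|$. It satisfies
\begin{equation}\label{res}
|\tilde H^{-1}x_i-q|=|\tilde H^{-1}(H_0-\tilde H)q|\le K\Theta\varrho .
\end{equation}
Subtracting the stationarity equations gives $\theta-\theta_0=-s_i\ell_i'\tilde H^{-1}x_i$ for one such matrix, in which $r_k$ averages $\ell_k''$ along the segment from $\theta_0$ to $\theta$. Thus $|e+s_i\ell_i'a|\le K\Theta^2\varrho$. This improves the bound on $\varrho$ to
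\[
\varrho\le K\Big(\sum_ka_k^4\Big)^{1/2}+K\Theta^2\varrho\max_k|a_k|=O_*(n^{-1/2}).
\]
Now take $\tilde H=H-s_i\ell_i''x_ix_i^\top$ in (\ref{res}). By the Sherman--Morrison formula, $H^{-1}x_i$ is $\tilde H^{-1}x_i$ times a scalar in $(0,1]$. So $\partial_i\theta$ is a bounded multiple of $q$, up to an error $O_*(n^{-1/2})$. It follows that
\begin{equation}\label{deloc}
v^\top\partial_i\theta=O_*(n^{-1/2})\quad\text{if }v=O_*(1)\text{ is a function of the observations other than }Z_i .
\end{equation}

For $j\ne i$, a second differentiation gives
\[
-H\,\partial_i\partial_j\theta=\ell_i''(x_i^\top\partial_j\theta)x_i+\ell_j''(x_j^\top\partial_i\theta)x_j
+\sum_ks_k\ell_k'''(x_k^\top\partial_i\theta)(x_k^\top\partial_j\theta)x_k .
\]
By (\ref{deloc}), the coefficient of $x_k$ is $O_*(n^{-1/2})$ for $k\in\{i,j\}$ and $O_*(n^{-1})$ otherwise. Hence $\partial_i\partial_j\theta=O_*(n^{-1/2})$. For the rescaled covariate $x$ of a new subject we obtain $\partial_i\varphi(x^\top\theta)=O_*(n^{-1/2})$ and $\partial_i\partial_j\varphi(x^\top\theta)=O_*(n^{-1})$. Integrating over $s_i$ and $s_j$ gives, for every $S$,
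\[
\nabla_im_S(X)=O_*(n^{-1/2}),\qquad \nabla_i\nabla_jm_S(X)=O_*(n^{-1}).
\]
This proves (C1) and (C2).

For (C3), let $s$ be the indicator of $S$. Then $\nabla_im_S(X)=\varphi'(x^\top\theta_0)x^\top(\theta-\theta_0)+O_*(n^{-1})$, and $\nabla_jm_S(X)=\nabla_jm_{S\setminus i}(X)+O_*(n^{-1})$. Therefore
\[
\langle\nabla_im_S,\nabla_jm_S\rangle=v^\top(\theta-\theta_0)+O_*(n^{-3/2}),\qquad
v=\int x\,\varphi'(x^\top\theta_0)\,\nabla_jm_{S\setminus i}\,dP .
\]
The vector $v$ does not involve $Z_i$, and $|v|\le Kn^{-1/2}\|\nabla_jm_{S\setminus i}\|=O_*(n^{-1})$. Integrating (\ref{deloc}) over $s_i$ shows that the off-diagonal entries of the Gram matrix are $O_*(n^{-3/2})$. The diagonal entries are $O_*(n^{-1})$. Bounding the largest eigenvalue by the Frobenius norm gives $\omega_S^4=O_*(n^{-1})$.

(b) We verify the hypothesis of Theorem \ref{bag}(c) for $[n]$; the case of $[n-1]$ is identical. Let $c_1=\pi c_0/2$, and call $k$ a survivor if $T_k=\tau$. By (\ref{op}) we may work on the event $\|\mathbf X\|_{\rm op}\le K\sqrt n$.

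Suppose that $A\subset[n]$ contains at least $c_1n$ survivors. The gradient of $\ell_A$ at $0$ is a linear combination of the $X_k$ with coefficients bounded by $1+1/c_1$. Its norm is at most $Kn$, so strong convexity gives $|\beta_A|\le K_1$. Hence $\sum_k(X_k^\top\beta_A)^2\le Kn$, and at least $c_1n/2$ survivors in $A$ have $|X_k^\top\beta_A|\le K$. Survivors belong to every risk set. Thus
\begin{equation}\label{jump}
a_i(U,\beta_A)\le K/n\quad\text{for all }U\supset A .
\end{equation}
Call such a set $A$ good if also $\max_{j\notin A}|X_j^\top\beta_A|\le K_2\sqrt{\log n}$. Let $\mathcal G$ consist of the sets $A$ for which $A$ and all $A\setminus j$ are good. For $j\notin A$, the vector $X_j$ is independent of $\beta_A$. By (\ref{subg}), for large $K_2$,
\[
\Pr(|\beta_A|\le K_1,\ |X_j^\top\beta_A|>K_2\sqrt{\log n})\le n^{-3}.
\]
A union bound and the law of large numbers give $\Pr(B\in\mathcal G)\to1$.

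Let $A$ be good and $U\supset A$. Enlarging the sample enlarges the risk sets and adds nonnegative terms, so $\ell_U\ge\ell_A$ everywhere. Hence $\min\mathcal L_U\ge\mathcal L_A(\beta_A)$. At $\beta_A$, the old terms increase by at most $K|U\setminus A|\exp(K_2\sqrt{\log n})$ in total, by (\ref{jump}). Each new term is at most $\log n+2\max_k|X_k^\top\beta_A|$. Therefore
\begin{equation}\label{near}
\frac{n\gamma}2|\beta_A-\beta_U|^2\le\mathcal L_U(\beta_A)-\min\mathcal L_U
\le K|U\setminus A|\Big(n^{1/4}+\max_{k\le n}|X_k^\top\beta_A|\Big).
\end{equation}
For $A\in\mathcal G$ and $j\in A$, apply this to the pair $A\setminus j\subset A$, bounding the maximum by $K\sqrt n$. We get $|\beta_A-\beta_{A\setminus j}|\le Kn^{-1/4}$. Since $A\setminus j$ is good and $|X_j|\le K\sqrt n$, it follows that $\max_k|X_k^\top\beta_A|\le Kn^{1/4}$ for all $A\in\mathcal G$.

Now let $A,A'\in\mathcal G$ with $|A\triangle A'|\le r\sqrt n$, and allow $K$ to depend on $r$. Put $U=A\cup A'$, $\beta=\beta_A$ and $\beta'=\beta_{A'}$. By (\ref{near}),
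\[
\tfrac12\{\mathcal L_U(\beta)+\mathcal L_U(\beta')\}-\mathcal L_U\{(\beta+\beta')/2\}\le Kn^{3/4}.
\]
Let $a_i=a_i(U,\beta)$, and let $p_{ik}=a_ie^{X_k^\top\beta}$ for $k$ in the risk set of $i$ in $U$. Define $a_i'$ and $p_{ik}'$ from $\beta'$. The penalty contributes at least $n\gamma|\beta-\beta'|^2/8$ to the left side. Event $i$ contributes
\[
-\log\sum_k\sqrt{p_{ik}p_{ik}'}\ \ge\ \tfrac12\sum_k\big(\sqrt{p_{ik}}-\sqrt{p_{ik}'}\big)^2 .
\]
Hence $|\beta-\beta'|\le Kn^{-1/8}$ and $\sum_{i,k}(\sqrt{p_{ik}}-\sqrt{p_{ik}'})^2\le Kn^{3/4}$. By the bound on $\|\mathbf X\|_{\rm op}$, at least $c_1n/4$ survivors $k\in U$ have both $|X_k^\top\beta|\le K$ and $|X_k^\top(\beta-\beta')|\le Kn^{-1/8}$. For these $k$,
\[
|\sqrt{a_i}-\sqrt{a_i'}|\le K|\sqrt{p_{ik}}-\sqrt{p_{ik}'}|+Kn^{-1/8}\sqrt{a_i'} .
\]
Square, sum over $i\in\mathcal E_U$, and average over these $k$. With (\ref{jump}), this gives $\sum_i(\sqrt{a_i}-\sqrt{a_i'})^2\le Kn^{-1/4}$, and so $\sum_i|a_i-a_i'|\le Kn^{-1/8}$.

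Passing from $U$ back to $A$ at $\beta$ removes at most $r\sqrt n$ jumps, each of size at most $K/n$. Since $A$ is good, it changes each $1/a_i$ by at most $Kn^{3/4}$, and hence each remaining jump by at most $Kn^{-5/4}$. The same holds for $A'$ at $\beta'$. Thus $\sup_t|\Lambda_A(t)-\Lambda_{A'}(t)|\le Kn^{-1/8}$. Finally,
\[
|b_A(x)-b_{A'}(x)|\le\tau\Big\{e^{x^\top\beta}\sup_t|\Lambda_A(t)-\Lambda_{A'}(t)|+|x^\top(\beta-\beta')|\Big\},
\]
and (\ref{subg}) gives $D_r\le Kn^{-1/8}$. $\Box$

\end{document}
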